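# From Lazy to Rich Scaling Laws in Fully Trained Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model of Bordelon, Atanasov and Pehlevan predicts that feature learning turns a lazy learning curve $t^{-\beta}$, with $\beta<1$, into $t^{-2\beta/(1+\beta)}$. We prove that for binary cross-entropy this acceleration holds across architectures. Take any finite semialgebraic network and data distribution, and suppose the output is homogeneous of degree $p$ in some subset of the weights. For almost every initialization of the hidden layers and all sufficiently small positive richness, a lazy exponent $\beta\in(0,1)$ forces an exponent of at least
$$\chi=\frac{p\beta}{1+(p-1)\beta}$$
when all weights are trained. Nothing is assumed about the trajectory. For homogeneous networks on touching classes the exponent is exact, and we determine the whole learning curve, including the lazy-to-rich crossover. The main tool is a gradient inequality with a sharp constant for the population cross-entropy, uniform in the richness.

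## 1 Introduction

In the lazy regime, the loss of a network decays at a rate set by its initial kernel (Bordelon et al., 2024; Paquette et al., 2024). Networks that learn features often train faster. Bordelon et al. (2025) proposed that the faster rate can still be read from the initial kernel. In their two-layer linear model, a heuristic self-consistency argument gives
$$t^{-\beta}\ \longrightarrow\ t^{-2\beta/(1+\beta)}\qquad(\beta<1),$$
with no improvement on easy tasks. The formula also fitted several of their experiments on deep nonlinear networks, although their theory gave no reason why it should.

The difficulty is that a nonlinear network can lose its initial features. Neurons merge or die, and the weights travel arbitrarily far from the region where the linearization is valid.

**Question:** ***What does the lazy exponent of a nonlinear network guarantee about its exponent when every layer is trained?***

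### 1.1 Our Contributions

1. We prove that a lazy exponent $\beta\in(0,1)$ implies a rich exponent of at least $p\beta/(1+(p-1)\beta)$ (Theorem 1). Depth, width and backbone are arbitrary. A final ReLU layer, or a trainable normalization gain, already yields $2\beta/(1+\beta)$.
2. For homogeneous networks on touching classes we prove a matching lower bound at all times, uniformly in the richness (Theorem 2). We verify the hypotheses for Gaussian-initialized MLPs on nonlinear tasks (Proposition 1).
3. For smooth homogeneous networks and a range of tasks that includes all $\beta\in[1/2,1)$, gradient descent with a constant step achieves the same rate (Theorem 3).
4. We deduce a cross-entropy form of the source hypothesis of Bordelon et al. (2025): a positive lazy exponent improves if and only if it is below one.

Our results concern classification tasks on which the lazy loss of the finite network tends to zero. They do not cover regression at infinite width.

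### 1.2 Related Works

The exponent $2\beta/(1+\beta)$ and its link to norm growth are due to Bordelon et al. (2025). Watanabe et al. (2026) proved the depth-dependent formula for deep *linear* networks. Our contribution is its validity for general nonlinear networks. For shallow mean-field ReLU networks, Chizat et al. (2026) prove polynomial rates for regular targets from a small initial loss.

Liu et al. (2026) and Kühn et al. (2026) derive a $t^{-1/3}$ law for a single softmax layer. This is the lazy exponent in our basic examples. Lyu and Li (2020) and Ji and Telgarsky (2020) analyze homogeneous networks on finite datasets once the data are separated. Our normalized norm plays the role of their normalized margin. Moroshko et al. (2020) study the passage from kernel to rich behavior in diagonal linear classifiers.

We use the valley argument of Kurdyka (1998), and the idea of comparing a function with a power of the radius from Kurdyka et al. (2000). Grandjean (2007), Kranz et al. (2025) and Do et al. (2026) study unbounded trajectories of functions definable in an o-minimal structure. We do not assume that the population loss is definable. Our lower bound follows the path-length method of Wojtowytsch and E (2020).

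## 2 Networks, Data and Training

**Data.** The pair $(x,y)\in\mathbb R^d\times\{\pm1\}$ is the image, under a bounded semialgebraic map, of a random vector with a semialgebraic density. A function is semialgebraic if its graph is described by finitely many polynomial equations and inequalities. Uniform inputs on a cube or sphere, with labels defined by polynomial inequalities, are examples.

**Networks.** The network is
$$F(\theta,x)=a\cdot h(\omega,x),\qquad\theta=(a,\omega),$$
where $h$ is semialgebraic and locally Lipschitz. This allows integer powers of ReLU, convolutions, pooling, skip connections, multiplicative gates and regularized normalization layers.

We say that $F$ *has degree* $p\ge1$ if multiplying some fixed subset of the parameters by any $\lambda>0$ multiplies $F$ by $\lambda^p$. Let $A$ be the coordinate projection onto that subset. We call $F$ *homogeneous* if $A=I$.

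**Training.** Let $\ell(m)=\log(1+e^{-m})$. Following Chizat et al. (2019), a richness parameter $\gamma\in(0,1]$ scales the output:
$$L_\gamma(\theta)=\mathbb E\,\ell\big(yF(\theta,x)/\gamma\big),\qquad\dot\theta\in-\gamma^2\,\partial L_\gamma(\theta),\qquad\theta(0)=\theta_0=(0,\omega_0).\tag{1}$$
Here $\partial$ is the Clarke subdifferential. Our results hold for every solution. We write $\mathcal L_\gamma(t)$ for the loss at time $t$.

With $v=a/\gamma$, the loss is $\mathcal R(v,\omega)=\mathbb E\,\ell(y\,v\cdot h(\omega,x))$. It is trained at rate $1$ in $v$ and at rate $\gamma^2$ in $\omega$, so our $\gamma^2$ is the $\gamma$ of Bordelon et al. (2025). The *lazy model* freezes $\omega=\omega_0$ and has loss $\mathcal L_0(t)$. Since the readout starts at zero, it is exactly the linearized network.

**Exponents.** For $\beta\in(0,1)$ put
$$\nu=\frac{2\beta}{1-\beta},\qquad\kappa=\frac1{p\nu},\qquad\chi=\frac1{1+2\kappa}=\frac{p\beta}{1+(p-1)\beta}.$$
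Appendix C shows that $\mathcal L_0(t)=O(t^{-\beta})$ is equivalent to the source condition
$$\min_{|v|\le r}\mathcal R(v,\omega_0)=O(r^{-\nu}).\tag{2}$$

## 3 A Sharp Gradient Inequality

Under (2), reaching loss $L$ takes an output of size $L^{-1/\nu}$. In a network of degree $p$, weights of size $\gamma^{1/p}L^{-\kappa}$ suffice for this. We therefore define
$$\tau=-\log L,\qquad s=\gamma^{1/p}e^{\kappa\tau},\qquad\rho=|\theta|/s.$$
The normalized norm $\rho$ measures how efficiently the network uses its weights.

**Lemma 1.** *Fix $\kappa,s_*,B>0$. There are $\tau_0$ and a positive, decreasing, integrable function $\varepsilon$ on $[\tau_0,\infty)$ with the following property. For every $\gamma\in(0,1]$ and every $\theta$ with $\tau\ge\tau_0$, $s\ge s_*$ and $\rho\le B$,*
$$L_\gamma(\theta)\le s\,\big(\kappa\rho+\varepsilon(\tau)\big)\,|g|\qquad\text{for all }g\in\partial L_\gamma(\theta).\tag{3}$$

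The exact constant $\kappa$ is essential. Along the flow, (3) gives
$$\frac{d\rho}{d\tau}\le\frac{L}{s|g|}-\kappa\rho\le\varepsilon(\tau).\tag{4}$$
Hence a network that is efficient at one small loss level stays efficient forever, whatever happens to its individual neurons. The lazy phase supplies that first level.

The proof, in Appendix B, selects the worst point at each loss level and shows that these points, rescaled by $s$, form a curve of finite length. To make the selection definable, we write cross-entropy as a mixture of hinge losses.

## 4 Power Law Scalings in the Rich Regime

Define
$$U_\gamma(t)=\min\big\{1,\ t^{-\beta},\ (\gamma^{2-2/p}\,t)^{-\chi}\big\}.$$

**General Scaling Law.** This is our main result.

**Theorem 1.** *Let $F$ have degree $p$, and fix $\beta\in(0,1)$. The following holds for every $\omega_0$ outside a Lebesgue-null set. If $\mathcal L_0(t)=O(t^{-\beta})$, then there are $\gamma_0,C>0$ such that*
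$$\mathcal L_\gamma(t)\le C\,U_\gamma(t)\qquad\text{for all }t>0\text{ and }0<\gamma\le\gamma_0.$$

| Architecture (no output bias) | Degree $p$ | Guaranteed exponent |
|---|---|---|
| Any network of Section 2 | $1$ | $\beta$ |
| Any backbone ending in a ReLU layer or a trainable normalization gain | $2$ | $2\beta/(1+\beta)$ |
| Depth-$D$ ReLU MLP or CNN, biases only in the first layer | $D$ | $D\beta/(1+(D-1)\beta)$ |

*Table 1: Instances of Theorem 1. The first row says that weak feature learning preserves a lazy power-law bound in every architecture.*

**Exact Learning Curves.** We say that the classes *touch with order $\nu$* if, for all small $\epsilon$, mass at least $c\epsilon^\nu$ from each class can be paired at distance at most $\epsilon$. Formally, there is a measure of that mass on such pairs whose marginals are dominated by $\mathbb P(x\in\cdot\,,y=1)$ and $\mathbb P(x\in\cdot\,,y=-1)$.

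**Theorem 2.** *In the setting of Theorem 1, let $F$ be homogeneous and let the classes touch with order $\nu$. Then $\mathcal L_0(t)\asymp\min\{1,t^{-\beta}\}$, and $\mathcal L_\gamma(t)\asymp U_\gamma(t)$ with constants independent of $t$ and $\gamma\le\gamma_0$. As $t\to\infty$, $t^\chi\mathcal L_\gamma(t)$ has a finite positive limit, and*
$$\frac{|\theta(t)|^2}{\gamma^2\,t\,\mathcal L_\gamma(t)}\longrightarrow\frac{4\chi}{(1-\chi)^2}.$$

For $p>1$ the crossover is at $t_*=\gamma^{-2/(1-\beta)}$. The last limit gives $|\theta|^2\asymp t^{1-\chi}$, the growth law predicted by the linear model.

**Constant Step Size.** Growing weights could make discrete updates unstable. For a range of $\beta$, the decay of the loss prevents this.

**Theorem 3.** *In the setting of Theorem 1, let $F$ be homogeneous with $p\ge2$, let $\nabla_\theta F$ be locally Lipschitz, and let $\beta>(p-1)/(2p-1)$. There are $\eta_0,\gamma_0,C>0$ such that, for $\eta\le\eta_0$ and $\gamma\le\gamma_0$, the iterates*
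$$\theta_{n+1}=\theta_n-\eta\gamma^2\nabla L_\gamma(\theta_n)$$
*satisfy $L_\gamma(\theta_n)\le C\,U_\gamma(\eta n)$ for all $n\ge1$. If the classes touch with order $\nu$, a matching lower bound holds.*

## 5 Deep Nonlinear Networks from Random Initialization

Consider the MLP
$$h^0=x,\qquad h^l=\phi(W^lh^{l-1}),\qquad F=a\cdot h^{D-1},\qquad\phi=\mathrm{ReLU}^q,$$
with integers $q\ge1$ and $D\ge2$. It is homogeneous of degree $p=1+q+\dots+q^{D-1}$. The hidden weights start as independent nondegenerate Gaussians.

**Proposition 1.** *Let $\Gamma$ be a nonempty compact subset of the input support with $\mathbb P(\operatorname{dist}(x,\Gamma)\le\epsilon)=O(\epsilon^\nu)$. Suppose a teacher MLP $F^*$ of the same depth and activation satisfies $yF^*(x)\ge\operatorname{dist}(x,\Gamma)$ almost surely, and that none of its hidden preactivations has a zero on $\Gamma$. If the student's hidden widths are chosen large enough, one after another, then (2) holds with probability arbitrarily close to one.*

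We give two families of examples. In both, a constant coordinate is appended to $x$.

**Stripes.** Inputs are uniform on a cube, and labels alternate across finitely many hyperplanes $x_1=\text{const}$, as in Paccolat et al. (2021). For $q=1$, take a piecewise linear teacher $f(x_1)$ whose kinks lie between the hyperplanes. Deeper layers carry the positive functions $f+C$ and $C$.

**Curved Boundaries.** Inputs are uniform on a sphere, and $y=\operatorname{sign}P(x)$ for a polynomial of degree at most $q^{D-1}$. Assume that $P$ has zeros on the sphere and that its tangential gradient is nonzero there. By polarization, the $q$th powers of polynomials of degree at most $n$ that are positive on the sphere span all polynomials of degree at most $nq$. So a teacher with positive preactivations represents any multiple of $P$.

In both families $\nu=1$, and pairing points along normals shows that the classes touch with this order. Theorem 2 gives
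$$\mathcal L_0(t)\asymp t^{-1/3},\qquad\mathcal L_\gamma(t)\sim c\,t^{-p/(p+2)}\qquad(t\to\infty).$$
Reweighting the density by $\operatorname{dist}(x,\Gamma)^{\nu-1}$ realizes every rational $\beta\in(0,1)$. The exponent in Theorem 1 therefore cannot be improved in general.

## 6 Discussion

**Source Hypothesis.** Call $\liminf_{t\to\infty}(-\log\mathcal L(t)/\log t)$ the exponent of a learning curve.

**Corollary 1.** *Let $p>1$. For almost every $\omega_0$ with lazy exponent $\beta>0$, and all sufficiently small $\gamma>0$, the rich exponent exceeds $\beta$ if and only if $\beta<1$.*

**Ordering of Models.** At fixed $p$, the guaranteed exponent increases with $\beta$. Across architectures, $\beta$ alone does not determine performance. On stripes, sufficiently wide ReLU MLPs of all depths share the lazy exponent $1/3$, while their rich exponents are $D/(D+2)$.

**Limitations and Future Directions.** The threshold $\gamma_0$ is not explicit and depends on the network and its initialization. We obtain no scaling law in the width. Lazy and rich training are compared at the same constant learning rate. Multiclass losses, label noise, minibatch noise and non-semialgebraic layers such as softmax attention are not covered.

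# Appendix

## A Preliminaries

"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. It contains the semialgebraic functions and $\exp$. It is closed under first-order constructions, including suprema, infima and derivatives. We use five known facts. The first three are in van den Dries and Miller (1996).

- **(O1)** In a definable family of functions of one variable, each function is $C^1$ and monotone between a uniformly bounded number of points. In particular, if a definable function on a half-line is bounded above (below), then the positive (negative) part of its derivative is integrable near infinity.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** Outside a closed definable null set, the domain of a definable function is open and the function is $C^1$. A definable null subset of $\mathbb R^2$ has null closure, and all but finitely many of its vertical fibers are finite.
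- **(O4)** Convergent parametric integrals of semialgebraic functions are definable (Comte et al., 2000).
- **(O5)** If $f$ is locally Lipschitz and semialgebraic and $\theta(t)$ is absolutely continuous, then for almost every $t$, $\frac d{dt}f(\theta)=\zeta\cdot\dot\theta$ for all $\zeta\in\partial f(\theta)$ (Davis et al., 2020, Theorem 5.8).

Write $m=yF(\theta,x)/\gamma$ and $L=L_\gamma$. For a direction $\xi$, let
$$D_\xi=\max_{\zeta\in\partial_\theta m}(-\zeta\cdot\xi).$$
This function is semialgebraic. Fatou's lemma, applied to Clarke directional derivatives, gives
$$g\cdot\xi\le\mathbb E\big[|\ell'(m)|\,D_\xi\big]\qquad(g\in\partial L).\tag{5}$$
Taking $\pm\xi$ in readout directions shows that the readout component of $g$ is $g_a=\nabla_aL$.

Along an absolutely continuous curve, (O5) and Fubini give $D_{\pm\dot\theta}=\mp\dot m$ almost surely, for almost every $t$. Then (5) gives $\dot L=g\cdot\dot\theta$. For a solution $\dot\theta=-\gamma^2g$ of (1), it follows that
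$$\dot L=-\gamma^2|g|^2,\qquad|\dot\theta|=\frac L{|g|}\,\dot\tau\quad(g\ne0).\tag{6}$$
By Cauchy–Schwarz, the path length on $[t_1,t_2]$ is at most $\gamma\sqrt{(t_2-t_1)\mathcal L_\gamma(t_1)}$. In particular, solutions extend to all times.

Suppose $\mathcal L_\gamma\le CU$, where $t^cU(t)$ is nondecreasing for some $c<1$. Summing over the intervals $[2^{-j}t,2^{1-j}t]$ gives
$$|\theta(t)-\theta_0|\le C'\gamma\sqrt{t\,U(t)}.\tag{7}$$
For the lazy flow, the same argument gives $|v(t)|\le C'\sqrt{t\,U(t)}$.

## B Proof of the Gradient Inequality

**Step 1: A mixture of hinge losses.** Let $k=\ell''$. Then $0<k(u)\le e^{-|u|}$, $|k'|\le k$, and
$$\ell(m)=\int(u-m)_+\,k(u)\,du,\qquad|\ell'(m)|=\int\mathbf 1_{m<u}\,k(u)\,du.$$
Treat $\tau$ as a free variable, keep $s=\gamma^{1/p}e^{\kappa\tau}$, and set
$$\psi(u)=e^\tau k(u)\,\mathbb E(u-m)_+,\qquad\psi_\xi(u)=e^\tau k(u)\,\mathbb E[\mathbf 1_{m<u}D_\xi].$$
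By (O4), both are definable jointly in all their variables. By (5),
$$e^\tau(L+g\cdot\xi)\le\int(\psi+\psi_\xi)\,du.\tag{8}$$

**Step 2: The mixture concentrates near finitely many centers.** If $\kappa|\theta||g|\ge L$, then (3) is immediate. So consider a point with $L=e^{-\tau}$ and $\kappa|\theta||g|<L$. There $\int\psi=1$ and
$$\mathbb E\big[m|\ell'(m)|\big]=-a\cdot g_a\le L/\kappa.$$
Checking $m\ge0$ and $m<0$ separately gives
$$\int|u|(u-m)_+k(u)\,du\le C(1+m_+)\ell(m),\qquad m_+\ell(m)\le2m|\ell'(m)|+2\ell(m).$$
Hence $\int|u|\psi(u)\,du\le C$, with $C$ depending only on $\kappa$.

Since $\psi(u+r)\ge e^{-r}\psi(u)$ for $r\ge0$, we have $\psi\le1$. Convexity of $u\mapsto\mathbb E(u-m)_+$ gives $|\partial_u\psi(u)|\le\psi(u)+e\,\psi(u+1)\le1+e$.

By (O1), there are centers $c_1<\dots<c_K$, with $K$ independent of the point, such that on each complementary interval $\psi$ is $C^1$ and both $\psi$ and $|\partial_u\psi|$ are monotone.

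Let $u$ be at distance $r>0$ from the centers. Then $\psi\ge\psi(u)$ on an interval of length $r$. The integral of $|\cdot|$ over that interval is at least $r^2/4$, so $\psi(u)\le Cr^{-2}$. Likewise $|\partial_u\psi|\ge|\partial_u\psi(u)|$ on an interval of length $r/2$ with endpoint $u$. On it, $\psi$ is monotone and at most $Cr^{-2}$, so $|\partial_u\psi(u)|\le Cr^{-3}$.

With $w(u)=1+\min_j|u-c_j|$, we obtain a uniform constant $C_0$ such that
$$\psi\text{ is }C^1\text{ off the centers},\qquad\psi\le C_0w^{-2},\qquad|\partial_u\psi|\le C_0w^{-3}.\tag{9}$$

**Step 3: A definable error.** Let $\mathcal S_\tau$ be the set of triples $(\gamma,\theta,c)$ with $0<\gamma\le1$, $s\ge s_*$, $|\theta|\le Bs$ and (9). We do not require $L=e^{-\tau}$ here, so this family is definable.

Let $j(u)$ index the center nearest to $u$. For a direction $\xi$ and $b\in\mathbb R^K$, define
$$\begin{aligned}
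E_1&=\big(|\xi|-\kappa|\theta|\big)_+/s,\\
E_2&=\operatorname*{ess\,sup}_u\ w(u)^{3/2}\,\big|\psi+\psi_\xi+b_{j(u)}\,\partial_u\psi\big|,\\
E_3&=\sum_{j<K}\frac{|b_{j+1}-b_j|}{(1+c_{j+1}-c_j)^2}.
\end{aligned}$$
The essential supremum is definable, because a definable subset of $\mathbb R$ is null exactly when it has empty interior. Therefore
$$\varepsilon_0(\tau)=\sup_{\mathcal S_\tau}\ \inf_{\xi,b}\ \min\{1,E_1+E_2+E_3\}$$
is definable. We set $\varepsilon_0(\tau)=0$ if $\mathcal S_\tau$ is empty.

**Step 4: The error is integrable near infinity.** This is clear if $\varepsilon_0$ is eventually zero. Otherwise it is eventually positive. By (O2), choose a definable curve $(\gamma,\theta,c)(\tau)\in\mathcal S_\tau$ on which the infimum is at least $\varepsilon_0/2$. The curve is eventually $C^1$. With primes denoting $\tau$-derivatives, take
$$\lambda=-\frac{\gamma'}{p\gamma},\qquad\xi=\theta'+\lambda A\theta,\qquad b=c'.$$
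It suffices to show that $E_1$, $\min\{1,E_2\}$ and $E_3$ are integrable for this choice.

*The term $E_1$.* The curve $z=\theta/s$ is bounded, so $|z'|$ is integrable by (O1). Since $\log\gamma$ is bounded above, the negative part $\lambda_-$ is integrable. Since $\log s$ is bounded below and $(\log s)'=\kappa-\lambda$, so is $(\kappa-\lambda)_-$. Now $\xi/s=z'+(\kappa-\lambda)z+\lambda Az$, which gives
$$E_1\le|z'|+2B\big(\lambda_-+(\kappa-\lambda)_-\big).$$

*The term $E_3$.* Each summand is the absolute derivative of the bounded definable function $(1+c_{j+1}-c_j)^{-1}$, so it is integrable.

*The term $E_2$.* Euler's identity $\zeta\cdot A\theta=pm$ holds for the gradient at points of differentiability. By limits and convex combinations it holds for all $\zeta\in\partial_\theta m$. With (O5) and Fubini, this gives $m'=-D_\xi$ almost surely, for almost every $\tau$.

Let $\Psi(\tau,u)$ denote $\psi(u)$ along the curve. Differentiating under the expectation yields
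$$\partial_\tau\Psi=\psi+\psi_\xi\qquad\text{for almost every }(\tau,u).$$
Both sides are definable. By (O3), there is a closed definable null set $Z$ outside which $\Psi$ is $C^1$ and this identity holds. Enlarge $Z$ to contain the graphs of the centers and of their midpoints. Its fibers are finite for large $\tau$.

Choose a definable $u(\tau)$, with $(\tau,u(\tau))\notin Z$, at which the expression in $E_2$ is at least $\frac12\min\{1,E_2\}$. Eventually $u$ is $C^1$ and $j=j(u(\tau))$ is constant. Put $W=1+|u-c_j|$ and $Y(\tau)=\Psi(\tau,u(\tau))$. The chain rule and (9) give
$$\begin{aligned}
\tfrac12\min\{1,E_2\}&\le W^{3/2}\,\big|Y'-(u-c_j)'\,\partial_u\psi\big|\\
&\le\big|(W^{3/2}Y)'\big|+\tfrac52C_0\,W^{-3/2}|W'|.
\end{aligned}$$
The functions $W^{3/2}Y$ and $W^{-1/2}$ are bounded and definable. So the right side is integrable by (O1).

**Step 5: Conclusion.** The function $\varepsilon_1=\varepsilon_0+e^{-\tau}$ is positive, definable and integrable near infinity, so it eventually decreases to zero.

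Return to a point from Step 2 that satisfies the hypotheses of Lemma 1. With its centers, it lies in $\mathcal S_\tau$. For large $\tau$ there are therefore $\xi,b$ with $E_1+E_2+E_3\le\varepsilon_1$. Since $\psi$ is locally Lipschitz and vanishes at $\pm\infty$,
$$\Big|\int b_{j(u)}\,\partial_u\psi\,du\Big|=\Big|\sum_{j<K}(b_j-b_{j+1})\,\psi\Big(\frac{c_j+c_{j+1}}2\Big)\Big|\le4C_0E_3.$$
Also $\int w^{-3/2}\le4K$. Thus (8) gives $1+g\cdot\xi/L\le C\varepsilon_1$, and so
$$(1-C\varepsilon_1)L\le|g||\xi|\le s(\kappa\rho+\varepsilon_1)|g|.$$
Because $\rho\le B$, this proves (3) for large $\tau$, with $\varepsilon$ a constant multiple of $\varepsilon_1$. ∎

## C Proof of the General Scaling Law

### C.1 The Source Condition Is Generically Stable

If $\mathcal L_0=O(t^{-\beta})$, the lazy form of (7) gives $|v(t)|=O(t^{(1-\beta)/2})$. This proves (2).

To extend (2) to nearby $\omega$, use the definable function
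$$J(v,\omega)=\sup_{u\ge0}\ e^{-u}\,\mathbb E\big(u-y\,v\cdot h(\omega,x)\big)_+.$$
For $u\ge0$ we have $e^{-u}(u-m)_+\le2\ell(m)$, so $J\le2\mathcal R$. Conversely, the hinge representation gives
$$\mathcal R(2v,\omega)\le2J(v,\omega)\int k(u)\,e^{u_+/2}\,du\le CJ(v,\omega).$$

The definable function $\omega\mapsto\sup_{r\ge1}r^\nu\inf_{|v|\le r}J(v,\omega)$ is thus finite at $\omega_0$. By (O3), it is bounded in a neighborhood of every point where it is finite, apart from a null set. This is the null set of Theorem 1.

Outside that set, there are $\delta,M>0$ with the following property. Whenever $|\omega-\omega_0|\le\delta$ and $0<L\le\log2$, some $v^*$ satisfies
$$|v^*|\le r:=ML^{-1/\nu},\qquad\mathcal R(v^*,\omega)\le L/2.\tag{10}$$

### C.2 The Lazy Phase

Suppose that $|\omega-\omega_0|\le\delta$ up to the current time. Let $\hat g=\nabla_v\mathcal R=\gamma g_a$, so that $\dot v=-\hat g$. Convexity in $v$ and (10) give
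$$L/2\le\hat g\cdot(v-v^*)\le\hat g\cdot v+r|\hat g|.\tag{11}$$
Therefore, using (6),
$$\frac d{dt}|v|^2=-2\hat g\cdot v\le2r|\hat g|-L\le\frac{r^2|\hat g|^2}L\le r^2\dot\tau.\tag{12}$$
Since $r=Me^{\tau/\nu}$ and $v(0)=0$, integration gives $|v|\le\sqrt{\nu/2}\,r$. Substituting in (11) yields
$$L/|g|\le C\gamma e^{\tau/\nu}=Cs^p.\tag{13}$$
By (6), it follows that $|\theta-\theta_0|\le C_1s^p$. All these constants are independent of $\gamma$.

Fix $s_*\le1$ with $C_1s_*^p<\delta$. For small $\gamma$ we have $s(0)<s_*$. By continuity, $|\theta-\theta_0|<\delta$ and (13) both persist as long as $s\le s_*$.

With $\omega$ frozen, the same computation gives $-\dot L\ge cL^{2+2/\nu}$. So (2) also implies $\mathcal L_0=O(t^{-\beta})$.

### C.3 The Rich Phase

Let $B=2+(|\theta_0|+\delta)/s_*$ and apply Lemma 1. When $s$ reaches $s_*$, we have $\rho\le B-2$ and
$$\tau=\tau_*:=\nu\log(s_*^p/\gamma).$$
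Choose $\gamma_0$ so that $\tau_*\ge\tau_0$, $\varepsilon(\tau_*)\le1$ and $\int_{\tau_*}^\infty\varepsilon\le1$ for all $\gamma\le\gamma_0$.

Both $\tau$ and $s$ are nondecreasing. While $\rho\le B$, equations (3) and (6) give (4), and hence $\rho\le B-1$. So $\rho$ never reaches $B$. At almost every later time,
$$L/|g|\le(\kappa B+1)\,s.\tag{14}$$

Since $s$ and $s^p$ are comparable on $[s_*,1]$, (13) and (14) together give $L/|g|\le C\min\{s,s^p\}$ throughout training. By (6),
$$-\dot L\ge c\max\big\{L^{2+2/\nu},\ \gamma^{2-2/p}L^{2+2\kappa}\big\}.\tag{15}$$
Now $1+2/\nu=1/\beta$ and $1+2\kappa=1/\chi$. Hence
$$\frac d{dt}L^{-1/\beta}\ge c,\qquad\frac d{dt}L^{-1/\chi}\ge c\,\gamma^{2-2/p}.$$
Integrating, and using $L\le\log2$, proves Theorem 1. ∎

**Proof of Corollary 1.** Discard the null sets for all rational exponents. If $\beta<1$, apply Theorem 1 with a rational $\beta'<\beta$ for which $\chi(\beta')>\beta$.

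For the converse, no exponent can exceed one. If $\mathcal L=O(t^{-1-c})$, the path lengths on dyadic intervals are summable. The weights then stay bounded, which bounds the cross-entropy away from zero, a contradiction. ∎

## D Proof of the Exact Learning Curve

**Lower bound.** Suppose the output $F/\gamma$ is $\Lambda$-Lipschitz in $x$. The margins of two oppositely labeled points within distance $1/\Lambda$ sum to at most $1$. So one of them has loss at least $\ell(1)$. The touching condition then gives
$$L\ge c\min\{1,\Lambda^{-\nu}\}.\tag{16}$$
By homogeneity and compactness, we may take $\Lambda\le C|a||\omega|^{p-1}/\gamma$.

Put $U=U_\gamma(t)$ and $X=\sqrt{tU}$. By Theorem 1 and (7),
$$\Lambda\le C\,(X+\gamma^{p-1}X^p).$$
The inequality $U\le t^{-\beta}$ is equivalent to $X\le U^{-1/\nu}$. The inequality $U\le(\gamma^{2-2/p}t)^{-\chi}$ is equivalent to $\gamma^{p-1}X^p\le U^{-1/\nu}$. So (16) gives $L\ge cU$. For the lazy flow, use $\Lambda\le C|v|\le Ct^{(1-\beta)/2}$ instead.

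**Limits.** Fix $\gamma$, and parametrize the rich phase by $\tau$. By (4), $\rho$ converges to some $\rho_\infty$. By (16) with $\Lambda\le C|\theta|^p/\gamma$, this limit is positive.

Let $\sigma=L/(s|g|)$, which is bounded by (14). Inequality (4) reads $\rho'\le\sigma-\kappa\rho\le\varepsilon$. Since $\rho$ is bounded, $\sigma-\kappa\rho$ is absolutely integrable. By (6),
$$\frac{dt}{d\tau}=\frac{\sigma^2s^2}{\gamma^2L}=\gamma^{2/p-2}\,\sigma^2e^{\tau/\chi}.$$
Dominated convergence gives
$$t\sim\chi\kappa^2\rho_\infty^2\,\gamma^{2/p-2}L^{-1/\chi}\sim\frac{\chi\kappa^2|\theta|^2}{\gamma^2L}.$$
Both limits follow, since $\chi\kappa^2=(1-\chi)^2/(4\chi)$. ∎

## E Gradient Descent

Subscript $n$ denotes evaluation at $\theta_n$. Put
$$G_n=\eta\gamma^2|g_n|^2,\qquad\Delta_n=\tau_{n+1}-\tau_n,\qquad\mu_n=\eta(1+|\theta_n|)^{2p-2}L_n.$$

**One step.** On a ball of radius $R\ge1$, the gradient $\nabla_\theta F$ is bounded by $CR^{p-1}$ and is $CR^{p-2}$-Lipschitz. Also $|\ell'|,\ell''\le\ell$. Hence the step has length at most $C\mu_n$, and $G_n\le C\mu_nL_n$.

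Suppose $\mu_n$ is small. Let $\varphi$ be the loss along the step, parametrized by $[0,1]$. Then $\varphi'(0)=-G_n$ and $|\varphi''|\le C\mu_nG_n\varphi/L_n$ almost everywhere. By continuity, $\varphi$ stays at most $L_n$, and $|L_n-L_{n+1}-G_n|\le C\mu_nG_n$. Consequently
$$0\le\Delta_n\le1,\qquad G_n\le2L_n\Delta_n,\qquad|\theta_{n+1}-\theta_n|\le(1+C\mu_n)\frac{L_n}{|g_n|}\Delta_n.\tag{17}$$

**Lazy phase.** While $|\theta_n-\theta_0|\le\delta$, we have $\mu_n\le C\eta$, so (17) holds for small $\eta_0$. In place of (12),
$$|v_{n+1}|^2-|v_n|^2\le G_n\,(r_n^2/L_n+\eta)\le Cr_n^2\Delta_n.$$
Summing gives $|v_n|\le Cr_n$, then (13), and then $|\theta_n-\theta_0|\le C_1s_n^p$.

Choose $s_*\le1$ with $C_1(e^\kappa s_*)^p<\delta$. Since $\Delta_n\le1$, induction extends these bounds through the first index with $s_n\ge s_*$. Define $B$ as in C.3.

**Rich phase.** While $\rho_n\le B$, we have $\mu_n\le Ce^{-\alpha\tau_n}$ with $\alpha=1-2(p-1)\kappa$. The hypothesis on $\beta$ says exactly that $\alpha>0$. So (17) holds for small $\gamma_0$, and Lemma 1 gives
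$$\begin{aligned}
\rho_{n+1}&\le e^{-\kappa\Delta_n}\big[\rho_n+(1+C\mu_n)\Delta_n\big(\kappa\rho_n+\varepsilon(\tau_n)\big)\big]\\
&\le\rho_n+C\Delta_n\big(\varepsilon(\tau_n)+e^{-\alpha\tau_n}\big).
\end{aligned}$$
The increments sum to at most $C\int_{\tau_*-1}^\infty(\varepsilon+e^{-\alpha\tau})\,d\tau$, which is below one for small $\gamma_0$. Thus $\rho_n\le B$ at all later steps.

It follows that (15) holds with $-\dot L$ replaced by $(L_n-L_{n+1})/\eta$. Convexity of $L^{-1/\beta}$ and $L^{-1/\chi}$ then gives the upper bound.

Finally, $\sum_{j\ge n}|\theta_{j+1}-\theta_j|^2\le2\eta\gamma^2L_n$. Cauchy–Schwarz on dyadic blocks gives (7) with $t=\eta n$, and the lower bound follows as in Appendix D. ∎

## F Random Layers Satisfy the Source Condition

Let $\mathcal X$ be the input support. Choose a relative neighborhood $V$ of $\Gamma$ on which all teacher preactivations are bounded away from zero. Call $f$ an *$\epsilon$-copy* of $f^*$ if $f=f^*$ on $V$ and $|f-f^*|\le\epsilon$ on $\mathcal X$.

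We claim that for every $l$ and $\epsilon>0$, with probability arbitrarily close to one, the span of the student's layer $l$ contains $\epsilon$-copies of all teacher activations in that layer. For $l=0$ this is immediate.

Assume the claim for $l-1$ with a sufficiently small tolerance, and condition on the earlier layers. Each teacher preactivation has a close copy $w\cdot h^{l-1}$. Then $\phi(w\cdot h^{l-1})$ is an $\epsilon/2$-copy of the corresponding activation.

On $V$, the preactivation $w\cdot h^{l-1}$ is bounded away from zero. So there is a ball around $w$ on which $\tilde w\mapsto\phi(\tilde w\cdot h^{l-1}(x))$ is a polynomial of degree at most $q$, simultaneously for all $x\in V$.

Fix nodes $e_1,\dots,e_n$ at which interpolation by such polynomials is uniquely solvable. For $\tilde e_i$ in small fixed neighborhoods of these nodes, there are uniformly bounded coefficients $\lambda_i$ with $\sum_i\lambda_iQ(\tilde e_i)=Q(0)$ for all $Q$ of degree at most $q$. In particular $\sum_i\lambda_i=1$. For small $r>0$, the function
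$$\sum_i\lambda_i\,\phi\big((w+r\tilde e_i)\cdot h^{l-1}\big)$$
equals $\phi(w\cdot h^{l-1})$ on $V$ and differs from it by $O(r)$ on $\mathcal X$.

Fix $r$ so that this error is below $\epsilon/2$. It now suffices that the rows of $W^l$ meet finitely many given nonempty open sets. The conditional probability of this tends to one as the width grows. Dominated convergence completes the induction.

Applying the teacher's readout gives an $\epsilon$-copy $v\cdot h^{D-1}$ of $F^*$. Outside $V$, $\operatorname{dist}(x,\Gamma)$ is bounded below. So for small $\epsilon$ we have $y\,v\cdot h^{D-1}\ge\frac12\operatorname{dist}(x,\Gamma)$ almost surely. Hence
$$\mathcal R(Rv,\omega_0)\le\int_0^\infty|\ell'(u)|\ \mathbb P\big(\operatorname{dist}(x,\Gamma)\le2u/R\big)\,du=O(R^{-\nu}),$$
which is (2). A Gaussian initialization also avoids the null set of Theorem 1 almost surely. ∎
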